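\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\cC{{\mathcal C}}
\newcommand\cP{{\mathcal P}}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the high temperature limit of beta Laguerre processes under moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider beta Laguerre processes with $N$ particles and a fixed parameter $\alpha>1/2$ in the regime $\beta N\to 2c\in(0,\infty)$. Trinh and Trinh proved that if the initial moments converge and their limits satisfy a Carleman-type condition, then the empirical measure process converges in probability, uniformly on bounded time intervals. We give a short proof of this theorem. It rests on the observation that the noise in the $k$th empirical moment is controlled by that same moment. One application of Gronwall's lemma up to an exit time then replaces the transition density, the a priori moment estimates and the induction over random moment processes used in the original proof.
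\end{abstract}

\section{Introduction}

Let $b_1,\dots,b_N$ be independent standard Brownian motions. The beta Laguerre process with parameters $\alpha>1/2$ and $\beta>0$ is the system of particles $0\le\lambda_1(t)\le\dots\le\lambda_N(t)$ governed by
\begin{equation}\label{SDE}
 d\lambda_i=\sqrt{2\lambda_i}\,db_i+\Big(\alpha-\lambda_i+\frac\beta2\sum_{j:j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}\Big)dt,\qquad i=1,\dots,N,
\end{equation}
and started from a deterministic configuration. We are interested in its empirical measure process and in the associated moment processes,
\[
 \mu_t^{(N)}=\frac1N\sum_{i=1}^N\delta_{\lambda_i(t)},\qquad
 S_k^{(N)}(t)=\frac1N\sum_{i=1}^N\lambda_i(t)^k,
\]
when $N\to\infty$ with $\alpha$ fixed and $\beta N\to2c\in(0,\infty)$.

The equilibrium law of \eqref{SDE} is a beta Laguerre ensemble. In this regime its empirical measure tends to a measure $\nu_{\alpha,c}$ attached to associated Laguerre polynomials \cite{ABMV,TT-global}. The dynamic counterpart is due to Trinh and Trinh \cite[Theorem 3.6]{TT}. Suppose that all initial moments converge and that their limits satisfy a Carleman-type condition (\textbf{H1} and \textbf{H2} in Sect.~\ref{sec:convergence}). Then $\mu^{(N)}_t$ converges in probability, uniformly on bounded time intervals, to a deterministic process $\mu_t$ whose moments solve an explicit system of ordinary differential equations (ODEs). Moreover, $\mu_t\to\nu_{\alpha,c}$ as $t\to\infty$. We reprove these statements as Theorem~\ref{thm:main} and Corollary~\ref{cor:long-time}.

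The classical route to such results is to prove tightness on path space and then uniqueness for the limit equation \cite{CL,RS}; uniqueness can itself be obtained from moments \cite{MP}. The proof in \cite{TT} works with the moment processes directly. Its obstacle is that the quadratic variation of $S_k^{(N)}$ involves the higher moment $S^{(N)}_{2k-1}$. The argument there has three stages.
\begin{enumerate}
\item The transition density of radial Dunkl processes and R\"osler's bound on the Dunkl kernel show that the stochastic integrals are true martingales.
\item An induction bounds the expectations of all moment processes uniformly in $N$, so that Doob's inequality can be applied to these martingales.
\item A second induction, through a variation of constants formula, gives the convergence of the moment processes one at a time.
\end{enumerate}
Later work at high temperature also controls the martingale part through the expectation of a higher moment; see \cite[Lemma 2.3]{NTT-moment} and \cite[Lemma IV.3]{NTT-MK}.

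We avoid all three stages by means of the trivial inequality $\lambda_i^k\le NS_k^{(N)}$. It bounds the rate of the quadratic variation of $S_k^{(N)}$ by $2k^2N^{-1/k}(S_k^{(N)})^{2-1/k}$. The factor $N^{-1/k}$ is cruder than the usual $N^{-1}$, but it tends to zero, and no higher moment appears. Thus, for each $n$, the vector of the first $n$ moments is a small random perturbation of an ODE in $\R^n$, and a single Gronwall estimate shows that it follows the ODE. As a by-product, the convergence of the first $n$ moment processes requires only the convergence of the first $n$ initial moments (Theorem~\ref{thm:moment}), whereas the argument of \cite{TT} uses initial moments up to order $2n-1$.

The simplification lies in this use of the inequality; the remaining ingredients are known. Combining an exit time with Gronwall's lemma is the standard way to prove fluid limits, for which see Kurtz \cite{Kurtz} and Darling and Norris \cite{DN}. The It\^o formula for the moments, the bound in Lemma~\ref{lem:limit} and the compactness argument leading from moments to measures come from \cite{TT}, and are proved again below. For fixed $\beta$, moment methods were developed by Voit and Woerner \cite{VW}, and a stopping time argument also occurs in the moment computations of Auer and Voit \cite{AV} for Hua--Pickrell diffusions. Beyond basic stochastic calculus, our proof of the main theorem quotes only the classical moment convergence theorem with Carleman's criterion, on which \cite{TT} relies as well.

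Sect.~\ref{sec:process} specifies the process, and Sect.~\ref{sec:convergence} contains the results and their proofs. The quoted theorem on moments is stated in Appendix~\ref{app}.

\section{Beta Laguerre processes}\label{sec:process}

Since particles may collide when $\beta$ is small, a solution of \eqref{SDE} is constructed as $\lambda_i=X_i^2/2$, where $X$ is the type B radial Dunkl process of Ornstein--Uhlenbeck type with multiplicities $k_1=\alpha-1/2$ and $k_2=\beta/2$; see \cite{CL,Demni} and \cite[Sect.~2]{TT}. We use only the fact that the resulting process solves \eqref{SDE}. That is, it is continuous, adapted and nonnegative, almost surely its coordinates are distinct for almost every $t$, and \eqref{SDE} holds in integrated form.

\section{Convergence of the empirical measure process}\label{sec:convergence}

\subsection{Assumptions}

Throughout, $\alpha>1/2$ is fixed and $c_N:=\beta N/2\to c\in(0,\infty)$. Put $\theta_k=\alpha+k-1+ck$. The two conditions of \cite{TT} on the initial data are the following.

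\medskip
\noindent\textbf{H1.} For every $k\ge1$, $S_k^{(N)}(0)$ has a finite limit $a_k$ as $N\to\infty$.

\medskip
\noindent\textbf{H2.} The numbers $\Lambda_0=1$, $\Lambda_k=\max(\theta_k\Lambda_{k-1},a_k)$ satisfy $\sum_{k\ge1}\Lambda_k^{-1/(2k)}=\infty$.

\medskip
We write $\bra{\rho,f}=\int f\,d\rho$. The space $\cP(\R_{\ge0})$ of probability measures on $[0,\infty)$ carries the L\'evy--Prokhorov distance $\dist$, which metrizes weak convergence. The Euclidean norm is denoted by $|\cdot|$.

\subsection{Convergence of moments}

With the convention $x_0=1$, define the polynomials
\[
 B_k(x)=k\Big(-x_k+(\alpha+k-1)x_{k-1}+c\sum_{l=0}^{k-1}x_lx_{k-1-l}\Big),\qquad k\ge1.
\]
The limiting moments are given by $m_0\equiv1$ and
\begin{equation}\label{ODE}
 m_k'=B_k(m_1,\dots,m_k),\qquad m_k(0)=a_k.
\end{equation}
Once $m_1,\dots,m_{k-1}$ are known, this is a linear equation for $m_k$, so it has a unique solution on $[0,\infty)$.

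\begin{theorem}\label{thm:moment}
Fix $n\ge1$ and assume that $S_k^{(N)}(0)\to a_k\in\R$ for $1\le k\le n$. Write $S^{(N)}=(S_1^{(N)},\dots,S_n^{(N)})$ and $m=(m_1,\dots,m_n)$. Then for all $T,\delta>0$,
\[
 \lim_{N\to\infty}\Prob\Big(\sup_{0\le t\le T}|S^{(N)}(t)-m(t)|\ge\delta\Big)=0.
\]
\end{theorem}

We first compute the drift and the noise of $S_k=S_k^{(N)}$. Symmetrizing in $i$ and $j$ gives
\[
 \frac1{N^2}\sum_{i\ne j}\frac{2\lambda_i^k}{\lambda_i-\lambda_j}
 =\frac1{N^2}\sum_{i\ne j}\sum_{l=0}^{k-1}\lambda_i^l\lambda_j^{k-1-l}
 =\sum_{l=0}^{k-1}S_lS_{k-1-l}-\frac kNS_{k-1}.
\]
Hence, by It\^o's formula,
\begin{equation}\label{Ito}
 dS_k=B_k^{(N)}(S_1,\dots,S_k)\,dt+dM_k,\qquad
 dM_k=\frac{\sqrt2\,k}{N}\sum_{i=1}^N\lambda_i^{k-1/2}\,db_i,
\end{equation}
where $B_k^{(N)}$ is the polynomial $B_k$ with $(\alpha,c)$ replaced by $(\alpha-kc_N/N,\,c_N)$. In particular, $B_k^{(N)}\to B_k$ uniformly on bounded sets.

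Since $\lambda_i^k\le NS_k$, we have $\lambda_i^{2k-1}\le(NS_k)^{1-1/k}\lambda_i^k$. Summing over $i$ gives the key estimate for the quadratic variation of the local martingale $M_k$:
\begin{equation}\label{key}
 \frac{d\bra{M_k}_t}{dt}=\frac{2k^2}{N^2}\sum_{i=1}^N\lambda_i^{2k-1}\le 2k^2N^{-1/k}S_k^{2-1/k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Put $S=S^{(N)}$ and $D=S-m$, and let $B$, $B^{(N)}$ and $M$ denote the vectors with components indexed by $k=1,\dots,n$. We may assume that $\delta\le1$ and that $N$ is so large that $|D(0)|<\delta$. Let
\[
 \tau=T\wedge\inf\{t\ge0:|D(t)|\ge\delta\}.
\]
Up to time $\tau$ we have $|D|\le1$, so both $S$ and $m$ stay in the ball $K=\{|x|\le r\}$, where $r=1+\max_{[0,T]}|m|$ does not depend on $N$. Let $L$ be a Lipschitz constant of $B$ on $K$. By \eqref{ODE}, \eqref{Ito} and It\^o's formula,
\[
 d|D|^2=\Big(2D\cdot\big(B^{(N)}(S)-B(m)\big)+\sum_{k=1}^n\frac{d\bra{M_k}_t}{dt}\Big)dt+2D\cdot dM.
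\]
By \eqref{key}, up to time $\tau$ the coefficient of $dt$ is at most $2L|D|^2+\eta_N$, where
\[
 \eta_N=2\sup_K|B^{(N)}-B|+2n^3r^2N^{-1/n}\longrightarrow0.
\]
Again by \eqref{key}, the stochastic integral stopped at $\tau$ has bounded quadratic variation, and hence mean zero. The bounded function $g(t)=\Ex|D(t\wedge\tau)|^2$ therefore satisfies
\[
 g(t)\le|D(0)|^2+T\eta_N+2L\int_0^tg(s)\,ds,\qquad 0\le t\le T.
\]
On the event $\{\sup_{[0,T]}|D|\ge\delta\}$ we have $|D(\tau)|=\delta$. Gronwall's lemma now yields
\[
 \delta^2\,\Prob\Big(\sup_{[0,T]}|D|\ge\delta\Big)\le g(T)\le e^{2LT}\big(|D(0)|^2+T\eta_N\big)\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Convergence of measures}

Given $T>0$, let $G_{N,n}$ be the event that
\[
 |S_k^{(N)}(t)-m_k(t)|\le1/n\qquad\text{for all }k\le n\text{ and all }t\in[0,T].
\]
Under \textbf{H1}, Theorem~\ref{thm:moment} shows that $\Prob(G_{N,n})\to1$ as $N\to\infty$, for every $n$. The rest of the argument is deterministic.

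\begin{lemma}\label{lem:limit}
Assume \textbf{H1}. For every $t\ge0$ there is a measure $\mu_t\in\cP(\R_{\ge0})$ with moments $m_k(t)$, and $m_k(t)\le\Lambda_k$ for all $k$.
\end{lemma}

\begin{proof}
Take $T\ge t$. For each $n$, choose $N$ such that $G_{N,n}$ is nonempty, and evaluate $\mu_t^{(N)}$ at one of its points. The moments of the resulting measures tend to the numbers $m_k(t)$, so $\mu_t$ exists by Theorem~\ref{thm:classical}(i).

H\"older's inequality for $\mu_t$ gives $m_lm_{k-1-l}\le m_{k-1}$. If $m_{k-1}\le\Lambda_{k-1}$ on $[0,\infty)$, as is the case for $k=1$, then \eqref{ODE} gives
\[
 m_k'\le k(\theta_km_{k-1}-m_k)\le k(\Lambda_k-m_k).
\]
Thus $e^{kt}(m_k(t)-\Lambda_k)$ is nonincreasing. Its initial value is $a_k-\Lambda_k\le0$, so $m_k\le\Lambda_k$.
\end{proof}

We can now prove the main theorem of \cite{TT}.

\begin{theorem}\label{thm:main}
Assume \textbf{H1} and \textbf{H2}. For each $t\ge0$ there is a unique $\mu_t\in\cP(\R_{\ge0})$ with moments $\{m_k(t)\}_{k\ge1}$, and $t\mapsto\mu_t$ is continuous. For every $T>0$, the process $\mu^{(N)}$ converges to $\mu$ in probability in $\cC([0,T],\cP(\R_{\ge0}))$, that is,
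\[
 \lim_{N\to\infty}\Prob\Big(\sup_{0\le t\le T}\dist(\mu_t^{(N)},\mu_t)>\varepsilon\Big)=0\qquad\text{for all }\varepsilon>0.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit} and \textbf{H2}, the measure $\mu_t$ exists and $\sum_km_k(t)^{-1/(2k)}=\infty$. By Theorem~\ref{thm:classical}(ii), it is unique, and any sequence in $\cP(\R_{\ge0})$ whose moments tend to the $m_k(t)$ converges weakly to $\mu_t$. Since each $m_k$ is continuous, so is $t\mapsto\mu_t$.

It remains to find an $n$ such that, for every $N$, we have $\sup_{t\le T}\dist(\mu_t^{(N)},\mu_t)\le\varepsilon$ on $G_{N,n}$. Suppose there is none. Then for each $n$ there are a time $t_n\in[0,T]$ and a finitely supported $\rho_n\in\cP(\R_{\ge0})$ with
\[
 \dist(\rho_n,\mu_{t_n})>\varepsilon,\qquad|\bra{\rho_n,x^k}-m_k(t_n)|\le1/n\quad(k\le n).
\]
Pass to a subsequence along which $t_n$ converges to some $t$. The moments of $\rho_n$ and those of $\mu_{t_n}$ both tend to the $m_k(t)$. Hence both sequences converge to $\mu_t$, a contradiction.
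\end{proof}

\subsection{The long time limit}

This subsection is not needed for Theorem~\ref{thm:main}. It recovers the companion result of \cite{TT} on the limit $t\to\infty$. For $j\ge0$, put $p_{2j+1}=\alpha+c+j$ and $p_{2j+2}=c+j+1$. Let $A$ be the infinite lower bidiagonal matrix with diagonal $\sqrt{p_1},\sqrt{p_3},\dots$ and subdiagonal $\sqrt{p_2},\sqrt{p_4},\dots$. The measure $\nu_{\alpha,c}$ of \cite{TT-global} is the probability measure on $[0,\infty)$ whose $k$th moment is $(AA^\top)^k(1,1)$.

\begin{corollary}\label{cor:long-time}
Under \textbf{H1} and \textbf{H2}, $\mu_t$ converges weakly to $\nu_{\alpha,c}$ as $t\to\infty$.
\end{corollary}

\begin{proof}
If $y'=k(F-y)$ and $F(t)$ has a finite limit as $t\to\infty$, then $y(t)$ has the same limit. Applying this to \eqref{ODE} for $k=1,2,\dots$ gives $m_k(t)\to u_k$, where
\[
 u_0=1,\qquad u_k=(\alpha+k-1)u_{k-1}+c\sum_{l=0}^{k-1}u_lu_{k-1-l}.
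\]
As $u_k\le\Lambda_k$, Theorem~\ref{thm:classical} shows that $\mu_t$ tends to the unique measure in $\cP(\R_{\ge0})$ with moments $u_k$.

To identify it, we use the classical expansion of a solution of a Riccati equation into a continued fraction; see \cite{MK} for recurrences of this type. For real $a$ and $b$, let $U_{a,b}$ be the unique formal power series satisfying
\[
 U=1+azU+z^2U'+bzU^2,
\]
so that $U_{\alpha,c}=\sum_ku_kz^k$. If $a+b\ne0$, the substitution $1/U=1-(a+b)zV$ turns this equation into $V=1+(1-a)zV+z^2V'+(a+b)zV^2$. Therefore
\[
 U_{a,b}=\frac1{1-(a+b)z\,U_{1-a,\,a+b}}.
\]
Starting from $(\alpha,c)$, the next pairs of parameters are $(1-\alpha,\alpha+c)$, $(\alpha,c+1)$, and so on. The successive sums $a+b$ are $p_1,p_2,p_3,\dots$, whence
\[
 \sum_{k\ge0}u_kz^k=\cfrac1{1-\cfrac{p_1z}{1-\cfrac{p_2z}{1-\dotsb}}}\,.
\]
The coefficient of $z^k$ on the right is the sum over Dyck paths of length $2k$ in which each descent from height $j$ has weight $p_j$ \cite{Flajolet}. Expanding the matrix product $(AA^\top)^k(1,1)$ gives the same sum.
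\end{proof}

\appendix

\section{The classical method of moments}\label{app}

The following statement combines the theorem of Fr\'echet and Shohat \cite{FS} with Carleman's criterion for the half-line \cite[Chapter I]{ST}. A negative power of $0$ is read as $\infty$.

\begin{theorem}\label{thm:classical}
Let $\rho_n\in\cP(\R_{\ge0})$ have finite moments of all orders, and suppose that $\bra{\rho_n,x^k}\to s_k\in\R$ for every $k\ge1$.
\begin{itemize}
\item[\rm(i)] Some $\rho\in\cP(\R_{\ge0})$ has moments $\{s_k\}$.
\item[\rm(ii)] If $\sum_{k\ge1}s_k^{-1/(2k)}=\infty$, then $\rho$ is the only such measure, and $\rho_n\to\rho$ weakly.
\end{itemize}
\end{theorem}

\begin{remark}
Carleman's criterion is already contained in the case $t=0$ of Theorem~\ref{thm:main}, because under \textbf{H1} the condition \textbf{H2} is equivalent to $\sum_ka_k^{-1/(2k)}=\infty$. One implication follows from $a_k\le\Lambda_k$. For the other, note that $R_k=\max(a_k^{1/k},\theta_k)$ is nondecreasing, so that $\Lambda_k\le R_k^k$ by induction. If \textbf{H2} fails, then $\sum_kR_k^{-1/2}<\infty$, and monotonicity forces $R_k/k^2\to\infty$. Hence $R_k=a_k^{1/k}$ for large $k$, so the tail of Carleman's series converges. In that case $a_k>0$ for every $k$, the $a_k$ being moments of a measure other than $\delta_0$, and the whole series converges.
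\end{remark}

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{ABMV}
Allez, R., Bouchaud, J.P., Majumdar, S.N., Vivo, P.: Invariant $\beta$-Wishart ensembles, crossover densities and asymptotic corrections to the Mar\v cenko--Pastur law.
J. Phys. A \textbf{46}, 015001 (2013)

\bibitem{AV}
Auer, M., Voit, M.: Hua--Pickrell diffusions and differential equations related with pseudo-Jacobi polynomials.
arXiv:2602.14719 (2026)

\bibitem{CL}
C\'epa, E., L\'epingle, D.: Diffusing particles with electrostatic repulsion.
Probab. Theory Related Fields \textbf{107}, 429--449 (1997)

\bibitem{DN}
Darling, R.W.R., Norris, J.R.: Differential equation approximations for Markov chains.
Probab. Surv. \textbf{5}, 37--79 (2008)

\bibitem{Demni}
Demni, N.: Radial Dunkl processes: existence and uniqueness, hitting time, beta processes and random matrices.
arXiv:0707.0367 (2007)

\bibitem{Flajolet}
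Flajolet, P.: Combinatorial aspects of continued fractions.
Discrete Math. \textbf{32}, 125--161 (1980)

\bibitem{FS}
Fr\'echet, M., Shohat, J.: A proof of the generalized second-limit theorem in the theory of probability.
Trans. Amer. Math. Soc. \textbf{33}, 533--543 (1931)

\bibitem{Kurtz}
Kurtz, T.G.: Solutions of ordinary differential equations as limits of pure jump Markov processes.
J. Appl. Probab. \textbf{7}, 49--58 (1970)

\bibitem{MP}
Ma{\l}ecki, J., P\'erez, J.L.: Universality classes for general random matrix flows.
arXiv:1901.02841 (2019)

\bibitem{MK}
Martin, R.J., Kearney, M.J.: An exactly solvable self-convolutive recurrence.
Aequationes Math. \textbf{80}, 291--318 (2010)

\bibitem{NTT-moment}
Nakano, F., Trinh, H.D., Trinh, K.D.: Limit theorems for moment processes of beta Dyson's Brownian motions and beta Laguerre processes.
arXiv:2103.09980 (2021)

\bibitem{NTT-MK}
Nakano, F., Trinh, H.D., Trinh, K.D.: Classical beta ensembles and related eigenvalues processes at high temperature and the Markov--Krein transform.
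arXiv:2412.01015 (2024)

\bibitem{RS}
Rogers, L.C.G., Shi, Z.: Interacting Brownian particles and the Wigner law.
Probab. Theory Related Fields \textbf{95}, 555--570 (1993)

\bibitem{ST}
Shohat, J.A., Tamarkin, J.D.: The Problem of Moments.
Mathematical Surveys, vol.~1. American Mathematical Society, New York (1943)

\bibitem{TT-global}
Trinh, H.D., Trinh, K.D.: Beta Laguerre ensembles in global regime.
Osaka J. Math. \textbf{58} (2021). arXiv:1907.12267

\bibitem{TT}
Trinh, H.D., Trinh, K.D.: Beta Laguerre processes in a high temperature regime.
Stochastic Process. Appl. \textbf{136}, 192--205 (2021). arXiv:2004.14613

\bibitem{VW}
Voit, M., Woerner, J.H.C.: Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions.
arXiv:2009.13928 (2020)

\end{thebibliography}
\end{footnotesize}
\end{document}
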